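# SPARSE STANDARD FORMS FOR MONOTONE MIXED HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known reductions of a monotone mixed horizontal linear complementarity problem (MLCP) to a monotone problem in standard form can turn sparse data into a dense matrix. We show that this is avoidable. If the MLCP has $N$ nonzero coefficients and the columns of its free variables are linearly independent, then it is equivalent to a standard problem whose positive semidefinite matrix has $O(N)$ nonzeros. The solution sets correspond under an affine bijection. Feasibility, strict feasibility, and strict complementarity are preserved, and treewidth need grow by only a constant factor. The construction takes $O(N)$ arithmetic operations, given a positive lower bound on one singular value; for integer data such a bound is known a priori. One more variable gives an equally sparse, linear, always solvable model, every solution of which yields a solution of the MLCP or a Farkas certificate. For reductions that represent the original equations by means of auxiliary variables, we show that linearly many such variables can be necessary, and that no fixed block-polynomial formula works in the presence of free variables.

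**Key words.** mixed horizontal LCP, standard form, sparsity, homogenization

**AMS subject classifications.** 90C33, 65F50, 90C51

## 1. Introduction

A linear complementarity problem in standard form (SLCP) asks for a vector $z$ such that
$$z(Mz+q)=0,\qquad z\ge 0,\quad Mz+q\ge 0, \tag{1.1}$$
where products of vectors are taken componentwise. It is *monotone* when $M$, which need not be symmetric, is positive semidefinite. The mixed horizontal problem (MLCP) is
$$xs=0,\qquad Ax+Bs+Cy=b,\qquad x,s\ge 0, \tag{1.2}$$
with $A,B\in\mathbb R^{(n+m)\times n}$, $C\in\mathbb R^{(n+m)\times m}$, and $n\ge1$. It is monotone when
$$Ax+Bs+Cy=0\quad\text{implies}\quad x^Ts\ge 0. \tag{1.3}$$
The case $m=0$ is the horizontal problem (HLCP). A point is *feasible* if it meets all conditions except possibly complementarity, and *strictly feasible* if, in addition, the inequalities are strict.

A monotone MLCP in which $C$ has full column rank can be reduced to a monotone SLCP [2, 7, 8, 17]. One eliminates $y$, interchanges some pairs $(x_i,s_i)$, and solves for $s$. The resulting matrix is usually dense. For this reason Petra and Potra [14] designed a nonlinear homogeneous model that acts on (1.2) directly. In their experiments it is much cheaper than reduction followed by the model of Andersen and Ye [1].

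We ask whether the density belongs to the standard form or only to these reductions. *Does every sparse monotone MLCP have a sparse monotone standard form?* We have not found this question in the literature.

The difficulty is that (1.3) holds only on a subspace, whereas $M$ must be positive semidefinite on the whole space. A quadratic penalty does not bridge this gap. For the monotone equation $s=0$, the form $xs+\rho s^2$ is indefinite for every $\rho$. Anstreicher and Wright [3] analyze this failure in general. Verschueren et al. [19] convexify without fill-in, but for quadratic programs with optimal control structure and a positive definite reduced Hessian.

We answer the question affirmatively, with no restriction on the sparsity pattern and no strict monotonicity. Let (1.2) be monotone, let $C$ have full column rank, and let $N$ be the number of nonzeros of $[A\ B\ C]$. We prove the following.

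- There is a monotone SLCP with $O(N)$ nonzeros whose solutions are in affine bijection with those of the MLCP. It is feasible, or strictly feasible, exactly when the MLCP is. Its treewidth can be kept within a constant factor of the original one.
- Given an upper bound on $\|[A-B\ \ C]^{-1}\|$, this SLCP is obtained in $O(N)$ arithmetic operations, without solving a linear system. For integer data no bound has to be supplied.
- One further variable gives an always solvable monotone SLCP with $O(N)$ nonzeros. Each of its solutions yields a solution of the MLCP or a Farkas vector.
- Within the class of reductions defined in Section 2, $\Omega(n)$ additional variables can be necessary for $O(N)$ nonzeros. A fixed block-polynomial formula for a monotone reduction exists if and only if $m=0$.

We use several classical devices. These are Minty's coordinates [11], the splitting of dense rows and columns [18], and a penalty on the residual of a multiplier equation, as in the exact augmented Lagrangian of Di Pillo and Grippo [5], which builds on Fletcher's penalty function [6]. Correcting a point so that it satisfies the equations is also central in [14]. Here that correction appears only in the proofs.

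Section 2 fixes the assumptions and defines lifts. Section 3 constructs a positive semidefinite lift with free variables, and Section 4 removes those variables. Sparsity is treated in Section 5, the homogeneous model in Section 6, and the two limitations in Section 7. Section 8 concludes.

We write $[u;v]$ for stacked vectors and $e$ for a vector of ones. Unmarked norms are Euclidean or spectral, and $C^+=(C^TC)^{-1}C^T$.

## 2. Lifts of an MLCP

We work under the standing hypotheses of [14].

**Assumption 2.1.** *MLCP (1.2) is monotone and $C$ has full column rank.*

Set
$$D=A+B,\qquad F=[A-B\ \ C].$$
If $x=p+u$, $s=p-u$, and $w=[u;y]$, then
$$Ax+Bs+Cy=Dp+Fw,\qquad x^Ts=\|p\|^2-\|u\|^2. \tag{2.1}$$

**Lemma 2.2.** *The square matrix $F$ is nonsingular. In particular, $N\ge n+m$.*

*Proof.* Let $F[u;y]=0$. By (1.3) and (2.1) with $p=0$, we have $-\|u\|^2\ge0$. Hence $u=0$ and $Cy=0$, so $y=0$. It follows that no row of $[A\ B\ C]$ vanishes. □

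**Lemma 2.3** (cf. Theorem 3.1.2 of [4]). *A feasible monotone SLCP has a solution.*

**Definition 2.4.** *A matrix $L$ of order $n+k$ and a vector $l$ form a* lift *of (1.2) if, for all $x,s\in\mathbb R^n$,*
$$\exists y:\ Ax+Bs+Cy=b\quad\Longleftrightarrow\quad\exists v\in\mathbb R^k:\ [s;0]=L[x;v]+l .$$
*The lift is* monotone *if $L$ is positive semidefinite.*

Up to interchanges of pairs, the classical reductions produce lifts with $k=0$. A lift leaves the admissible pairs $(x,s)$ unchanged, and therefore also their central path.

## 3. A monotone lift

Let $\Pi=[I\ \ 0]\in\mathbb R^{n\times(n+m)}$ and $P=\Pi^T\Pi$. Our auxiliary vector is
$$v=[p;w;\pi],\qquad p\in\mathbb R^n,\quad w=[u;y]\in\mathbb R^{n+m},\quad \pi\in\mathbb R^{n+m},$$
so that $k=3n+2m$. With the residuals
$$h=p+u-x,\qquad r=Dp+Fw-b,\qquad d=F^T\pi-Pw \tag{3.1}$$
and a parameter $\rho>0$, define $s$ and $g=[g_1;g_2;g_3]$ by
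$$s=x-2u,\quad g_1=2h+\rho D^Tr,\quad g_2=\rho(F^Tr-Pd),\quad g_3=2r+\rho Fd. \tag{3.2}$$
Thus $[s;g]=L[x;v]+l$, where
$$L=\begin{bmatrix} I&0&-2\Pi&0\\ -2I&2I+\rho D^TD&2\Pi+\rho D^TF&0\\ 0&\rho F^TD&\rho(F^TF+P)&-\rho PF^T\\ 0&2D&2F-\rho FP&\rho FF^T\end{bmatrix},\qquad l=-\begin{bmatrix}0\\ \rho D^Tb\\ \rho F^Tb\\ 2b\end{bmatrix}. \tag{3.3}$$

For the analysis, write $f=F^{-1}r=[\delta;\delta']$ with $\delta\in\mathbb R^n$, and put
$$\bar x=p+(u-\delta),\qquad \bar s=p-(u-\delta),\qquad \bar y=y-\delta' .$$
By (2.1), (3.1), and (3.2),
$$A\bar x+B\bar s+C\bar y=b,\qquad \bar x-x=h-\delta,\qquad \bar s-s=h+\delta. \tag{3.4}$$

**Theorem 3.1.** *Under Assumption 2.1 the following statements hold.*

*(i) For every $\rho>0$, the affine map $(x,v)\mapsto g$ is onto, and $g=0$ if and only if $h=0$, $r=0$, and $d=0$.*

*(ii) For every $\rho>0$, $(L,l)$ is a lift. More precisely, $[s;0]=L[x;v]+l$ if and only if, for some $y$ with $Ax+Bs+Cy=b$,*
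$$v=v(x,s,y):=\Big[\tfrac{x+s}2;\ \tfrac{x-s}2;\ y;\ F^{-T}\Pi^T\tfrac{x-s}2\Big].$$

*(iii) The lift is monotone if*
$$\rho\ge\|F^{-1}\|\qquad\text{or}\qquad \rho\ge 1+\|C^+\|+\|C^+(A-B)\|^2. \tag{3.5}$$
*For $m=0$ the second condition reads $\rho\ge1$.*

*Proof.* (i) From (3.2) we get $g_2+PF^{-1}g_3=\rho F^Tr+2Pf$. Multiplication by $f^T$ gives
$$\rho\|r\|^2+2\|\delta\|^2=f^T(g_2+PF^{-1}g_3). \tag{3.6}$$
Hence $g=0$ implies $r=0$, and then $d=0$ and $h=0$. The square linear map $(h,r,d)\mapsto g$ is therefore invertible. Every triple $(h,r,d)$ is attained: take $p=0$ and solve (3.1) for $w$, $\pi$, and $x$, in that order.

(ii) The equations $s=x-2u$ and $h=0$ say that $u=(x-s)/2$ and $p=(x+s)/2$. Then $r=0$ is the equation of (1.2), and $d=0$ determines $\pi$.

(iii) Since $L$ does not depend on $b$, take $b=0$. Let $\Phi=[x;v]^TL[x;v]=x^Ts+v^Tg$. Because
$$x^T(x-2u)+2p^Th=\|h\|^2+\|p\|^2-\|u\|^2,$$
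we have
$$\Phi=\|h\|^2+\|p\|^2-\|u\|^2+2\pi^Tr+\rho\|r\|^2+\rho\|d\|^2. \tag{3.7}$$
Moreover, $\pi^Tr=(F^T\pi)^Tf=d^Tf+u^T\delta$ and $\bar x^T\bar s=\|p\|^2-\|u-\delta\|^2$. Consequently
$$\Phi=\bar x^T\bar s+\|h\|^2+\big(\|\delta\|^2+2d^Tf\big)+\rho\big(\|r\|^2+\|d\|^2\big). \tag{3.8}$$
The first term is nonnegative by (3.4) and (1.3). The first condition in (3.5) suffices because $|2d^Tf|\le\|F^{-1}\|(\|r\|^2+\|d\|^2)$.

For the second condition, let $K=C^+(A-B)$ and partition $d=[d_1;d_2]$ in the same way as $f$. From $r=(A-B)\delta+C\delta'$ we obtain $\delta'=C^+r-K\delta$. Hence
$$\begin{aligned}\|\delta\|^2+2d^Tf&=\|\delta\|^2+2\delta^T(d_1-K^Td_2)+2d_2^TC^+r\\ &\ge-(1+\|K\|^2)\|d\|^2-\|C^+\|\big(\|r\|^2+\|d\|^2\big),\end{aligned}$$
and (3.8) again gives $\Phi\ge0$. □

The variable $\pi$ cancels the term $u^T\delta$, which is linear in the residual and defeats an ordinary penalty. This is why (3.5) requires no margin in the inequality (1.3).

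## 4. Equivalence between MLCP and SLCP

One could now write $v$ as a difference of nonnegative vectors and $g=0$ as two inequalities. The result would be a monotone SLCP, but it would never be strictly feasible or have a unique solution. We avoid both defects by shifting $v$ into the positive orthant. The size of the shift is itself an unknown, so no bound on a solution is needed.

In this section we assume
$$\rho\ge\max\{1,\|D\|,\|F^{-1}\|\},\qquad \theta=3\rho^3,\qquad\beta=1+\|b\|_1. \tag{4.1}$$

**Lemma 4.1.** *Let $[s;g]=L[x;v]+l$, $\gamma=\|g\|_1$, and $\omega=\|x\|_1+\|s\|_1$. Then*
$$\|\bar x-x\|\le\theta\gamma,\qquad\|\bar s-s\|\le\theta\gamma,\qquad \|v\|_\infty\le\rho^2\big(\omega/2+\theta\gamma+\|b\|\big).$$

*Proof.* By (3.6), $\rho\|r\|^2\le(\rho\|r\|)(\rho\gamma)$. Thus $\|r\|\le\rho\gamma$ and $\|\delta\|\le\rho^2\gamma$. The formulas for $g_3$ and $g_1$ then give $\|d\|\le3\rho\gamma$ and $\|h\|\le\rho^3\gamma$. The first two bounds follow from (3.4).

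Next, $u=(x-s)/2$ and $p=h+(x+s)/2$. Solving (3.1) for $w$ and $\pi$, we find
$$\|p\|\le\omega/2+\rho^3\gamma,\qquad \|w\|\le\rho\big(\rho\gamma+\|b\|+\rho\|p\|\big),\qquad \|\pi\|\le\rho\big(3\rho\gamma+\omega/2\big).$$
Each of these is at most the asserted bound on $\|v\|_\infty$. □

The unknown of our SLCP is $z=[\hat x;\hat v;\xi;\eta]$, where $\xi$ and $\eta$ are scalars. Put
$$\zeta=\eta-1,\qquad x=\hat x+\zeta e,\qquad v=\hat v-\theta\xi e,\qquad [s;g]=L[x;v]+l, \tag{4.2}$$
and define $M$ and $q$ by
$$Mz+q=\begin{bmatrix}\hat s\\ g\\ \sigma_1\\ \sigma_2\end{bmatrix}:=\begin{bmatrix}s-\zeta e\\ g\\ \zeta-\theta e^Tg\\ e^T\hat x+e^Ts+\beta-\xi\end{bmatrix}. \tag{4.3}$$
The matrix $M$ is $L$ bordered by two rows and two columns. It has order $4n+2m+2$ and does not depend on $b$. The equations $g=0$ and $\sigma_1=0$ force $\zeta=0$, while $\sigma_2=0$ only fixes $\xi$. Hence $(M,q)$ is again a lift.

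For $\tau\ge0$, the vector $Mz+\tau q$ is given by the same formulas with $\zeta=\eta-\tau$ and with $\tau b,\tau\beta$ in place of $b,\beta$. Taking $\tau=0$ and expanding, we obtain
$$z^TMz=x^Ts+v^Tg=[x;v]^TL[x;v]\ge0. \tag{4.4}$$

**Lemma 4.2.** *Let $\tau\ge0$, and let $z$ solve the SLCP with data $(M,\tau q)$. Then $g=0$ and $\zeta=0$. If $\tau>0$, then also $\xi=e^Tx+e^Ts+\tau\beta$.*

*Proof.* Feasibility gives $g\ge0$ and $\zeta\ge\theta\gamma\ge0$. If $\eta=0$, then $\zeta=-\tau$, so $\tau=\zeta=\gamma=0$ and we are done.

If $\eta>0$, then $\sigma_2=0$. This means that
$$\xi=\Xi+\tau\beta,\qquad\text{where}\quad\Xi=e^T\hat x+e^T\hat s+n\zeta .$$
In particular, $\xi\ge\zeta+\tau=\eta>0$. Also $\omega=\Xi+n\zeta\le2\Xi$ and $\theta\gamma\le\zeta\le\Xi$. Lemma 4.1, applied with right-hand side $\tau b$, yields
$$\|v\|_\infty\le\rho^2(2\Xi+\tau\beta)\le2\rho^2\xi<\theta\xi .$$
Thus $\hat v>0$, and complementarity gives $g=0$. Since $\xi>0$, it also gives $\zeta=\sigma_1=0$. The formula for $\xi$ follows. □

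**Theorem 4.3.** *Under Assumption 2.1 and (4.1), the SLCP defined by (4.3) is monotone and has the following properties.*

*(i) The affine map*
$$\iota(x,s,y)=[x;\ v(x,s,y)+\theta\xi e;\ \xi;\ 1],\qquad \xi=e^Tx+e^Ts+\beta,$$
*is a bijection from the solution set of the MLCP onto that of the SLCP.*

*(ii) A solution of the MLCP is strictly complementary ($x+s>0$) if and only if its image is.*

*(iii) The SLCP is feasible if and only if the MLCP is feasible. The same holds for strict feasibility.*

*Proof.* Monotonicity is (4.4). Let $(x,s,y)$ be feasible for the MLCP, and let $z=\iota(x,s,y)$. By Theorem 3.1(ii),
$$Mz+q=[s;0;0;0].$$
Lemma 4.1 with $\gamma=0$ gives $\|v\|_\infty\le\rho^2\xi<\theta\xi$. Hence all components of $z$ after the first $n$ are positive.

It follows that $\iota$ maps feasible points to feasible points and solutions to solutions, and that (ii) holds. The map is injective on the feasible set, because (4.2) recovers $(x,s,y)$ from $z$. It is onto the solution set by Lemma 4.2 with $\tau=1$ and Theorem 3.1(ii). This proves (i).

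Now let $z$ be feasible for the SLCP. Then $\zeta\ge\theta\gamma$, and Lemma 4.1 shows that
$$\bar x\ge x-\zeta e=\hat x,\qquad\bar s\ge s-\zeta e=\hat s .$$
By (3.4), $(\bar x,\bar s,\bar y)$ is feasible for the MLCP, and strictly feasible if $z$ is.

Finally, let $(x,s,y)$ be strictly feasible. By Theorem 3.1(i) there are points $(x_\varepsilon,v_\varepsilon)$ at which $g=\varepsilon e$ and which tend to $(x,v(x,s,y))$ as $\varepsilon\downarrow0$. Choose $\zeta$ and then $\xi$ so that $\sigma_1=\sigma_2=\varepsilon$, and let $z_\varepsilon$ be determined by (4.2). Then $z_\varepsilon\to\iota(x,s,y)>0$ and $\hat s_\varepsilon\to s>0$. So $z_\varepsilon$ is strictly feasible for small $\varepsilon$. □

## 5. Sparsity of the standard form

Formula (3.3) contains no inverses, but its products can fill in when $G=[A\ B\ C]$ has dense rows or columns. We therefore split all rows and columns first.

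Write $\chi=[x;s;y]$, and fix a linear order on the $N$ positions $(i,j)$ with $G_{ij}\ne0$. For each position introduce free variables $c_{ij}$ and $t_{ij}$. Replace $G\chi=b$ by
$$c_{ij}=c_{ij}^-,\qquad t_{ij}=t_{ij}^-+G_{ij}c_{ij},\qquad t_{ij}=b_i\ \text{ if }(i,j)\text{ is last in row }i. \tag{5.1}$$
Here $c_{ij}^-$ is the $c$-variable of the preceding position in column $j$, or $\chi_j$ if there is none. Likewise, $t_{ij}^-$ is the $t$-variable of the preceding position in row $i$, or $0$ if there is none.

This gives an MLCP with $m+2N$ free variables, whose matrices we mark with primes. The $c_{ij}$ are copies of $\chi_j$ and the $t_{ij}$ are partial sums. Dropping them is thus a bijection between the solutions of (5.1) and those of $G\chi=b$, for every $b$. In particular, Assumption 2.1 is inherited. Let
$$\Gamma=1+\sum_{i,j}|G_{ij}| .$$

**Lemma 5.1.** *The matrices $D'$ and $F'$ have at most three nonzeros in each row and column, and $\|A'\pm B'\|\le\sqrt2$. If $\lambda\ge\max\{1,\|F^{-1}\|\}$, then $\|(F')^{-1}\|\le6N\Gamma^2\lambda$. If $m=0$, then $\|(C')^+\|\le2N\Gamma$.*

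*Proof.* The counts are read from (5.1). The columns of $A'\pm B'$ have disjoint supports and at most two nonzeros, each of modulus one.

A column of $(F')^{-1}$ solves (5.1) with $\chi=[u;-u;y]$, $b=0$, and a unit error in one equation. For this solution $|c_{ij}-\chi_j|\le1$. Adding the equations that belong to each row of $G$ gives $\|F[u;y]\|_1\le\Gamma$. Hence
$$|\chi_j|\le\lambda\Gamma,\qquad |c_{ij}|\le2\lambda\Gamma,\qquad |t_{ij}|\le1+2\lambda\Gamma(\Gamma-1)\le2\lambda\Gamma^2 .$$
Since $F'$ has order $n+m+2N\le3N$, the bound on its inverse follows.

If $m=0$, the first two groups of equations in (5.1) form a unit triangular submatrix of $C'$ of order $2N$. It involves all columns of $C'$, and the entries of its inverse have modulus at most $\Gamma$. Thus the least singular value of $C'$ is at least $1/(2N\Gamma)$. □

We can now prove the main result.

**Theorem 5.2.** *Let Assumption 2.1 hold. There is a monotone SLCP of order at most $8N+2$, with $O(N)$ nonzeros, that has the following properties.*

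*(i) Its solution set is the image of that of the MLCP under an affine bijection that preserves strict complementarity in both directions.*

*(ii) It is feasible, or strictly feasible, if and only if the MLCP is.*

*(iii) After the last two rows and columns of its matrix are deleted, the number of nonzeros in each row and column is bounded by an absolute constant.*

*Given $\lambda\ge\max\{1,\|F^{-1}\|\}$, its data can be computed in $O(N)$ arithmetic operations. If $A,B,C$ are integer matrices, one may take $\lambda=\Gamma^{n+m}$.*

*Proof.* Apply Theorem 4.3 to (5.1) with $\rho=6N\Gamma^2\lambda$, which satisfies (4.1) by Lemma 5.1. This gives (i) and (ii). The order is $4n+2(m+2N)+2\le8N+2$.

Every block of (3.3) is now a sum of at most two terms. Each term is a product of at most two matrices with at most three nonzeros per row and column. This proves (iii) and shows that $L$ and $l$ cost $O(N)$ operations. The borders of $M$ and the vector $q$ require only a fixed number of products of $L$ or $L^T$ with vectors.

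For integer data, $|\det F|\ge1$ and $\|F\|\le\Gamma$. Hence $\|F^{-1}\|\le\Gamma^{n+m-1}$. □

For a monotone lift of a horizontal problem, no bound is needed even when the data are real.

**Corollary 5.3.** *Every monotone HLCP has a monotone lift with $O(N)$ nonzeros that is computed from the data alone in $O(N)$ arithmetic operations.*

*Proof.* Apply Theorem 3.1 to (5.1). By Lemma 5.1, $\rho=11N^2\Gamma^2$ satisfies the second condition in (3.5). □

The cost of a sparse factorization depends on the graph of a matrix as well as on its number of nonzeros. The *graph of the MLCP* has a vertex for each equation, each free variable, and each pair $(x_j,s_j)$. Each equation is joined to the free variables and pairs that occur in it. The graph of $M$ joins $i\neq j$ when $M_{ij}\ne0$ or $M_{ji}\ne0$. The next result adapts to our matrix the known fact that vertices can be split with little effect on treewidth [10].

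**Theorem 5.4.** *If the graph of the MLCP has treewidth $W$, then the positions can be ordered so that the graph of the matrix in Theorem 5.2 has treewidth $O(W)$.*

*Proof.* Take a rooted tree decomposition of width $W$. By duplicating bags, we may assume that each node has at most two children, and that each position has its own leaf whose bag contains its two vertices. Order the positions from left to right. The positions below a node $\nu$ then form an interval $I_\nu$.

Call two positions *linked* if they are consecutive in a row or in a column, or if they are the first positions in the columns of $x_j$ and $s_j$. Each position has at most four links. If a link leaves $I_\nu$, the vertex that gives rise to it lies in the bag of $\nu$. The chain of one row or column leaves an interval at most twice, so each vertex accounts for at most five such links. Hence at most $5(W+1)$ links leave $I_\nu$.

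Assign $c_{ij}$, $t_{ij}$, and the equations of (5.1) indexed by $(i,j)$ to the position $(i,j)$. Assign $y_j$ to the first position in its column. Assign $(x_j,s_j)$ to the first position in one of its two columns, which cannot both vanish by Lemma 2.2. A variable then occurs only in equations assigned to its own position or to a linked one.

The indices of $L$ correspond to pairs, free variables, and equations, so they inherit this assignment. Each position receives $O(1)$ indices. By (3.3), a nonzero of $L$ joins indices whose positions are at most two links apart. Therefore only $O(W)$ nonzeros of $L$ have exactly one index assigned to $I_\nu$. We say that these nonzeros cross at $\nu$.

Form a new bag at $\nu$ from the indices of the nonzeros that cross at $\nu$ or at a child of $\nu$. At a leaf, add the indices assigned to its position. These bags have size $O(W)$ and cover all nonzeros. The nodes containing a given index are its leaf and the paths from that leaf to the leaves of its neighbors, so they are connected. We thus have a tree decomposition for $L$. Adding the two border indices to all bags gives one for $M$. □

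## 6. A linear homogeneous model

The homogeneous models in [1, 13, 14] contain a nonlinear equation and have solutions with $\tau=\kappa=0$, which decide nothing. With $M$ and $q$ from Theorem 5.2, consider instead
$$\begin{gathered}z(Mz+\tau q)=0,\qquad \tau\kappa=0,\qquad \kappa=\tau-q^Tz-1,\\ z\ge0,\qquad Mz+\tau q\ge0,\qquad\tau,\kappa\ge0.\end{gathered} \tag{6.1}$$
This is an SLCP, homogeneous except for the constant $-1$.

The skew border comes from the self-dual embeddings [20, 21]. The normalizing term $\tau-1$ is the device used by Lawson and Hanson [9, Chapter 23] for least distance problems, and by Raghunathan [16] for quadratic programs with positive definite reduced Hessian. Our standard form makes it available for every MLCP satisfying Assumption 2.1, without loss of sparsity. The auxiliary variable $\pi$ turns out to be the certificate.

**Theorem 6.1.** *Under Assumption 2.1, problem (6.1) is a solvable monotone SLCP with $O(N)$ nonzeros. Let $(z,\tau)$ be any solution.*

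*(i) If $\tau>0$, then $z/\tau$ solves (1.1) and so gives a solution of the MLCP.*

*(ii) If $\tau=0$, let $\pi$ be the last block of $v=\hat v-\theta\xi e$. Let $a$ consist of the components of $-2\pi$ that belong to the equations $t_{ij}=b_i$ of (5.1). Then*
$$A^Ta\ge0,\qquad B^Ta\ge0,\qquad C^Ta=0,\qquad b^Ta\le-1, \tag{6.2}$$
*so the MLCP is infeasible.*

*Proof.* The matrix $\widetilde M$ of (6.1) has the quadratic form $z^TMz+\tau^2\ge0$. Suppose that (6.1) is infeasible. Farkas' lemma then gives $[z;\tau]\ge0$ with $\widetilde M^T[z;\tau]\le0$ and $\tau>0$. This implies $z^TMz+\tau^2\le0$, which is impossible. So (6.1) is solvable by Lemma 2.3. Statement (i) is immediate.

For (ii), we first work with the split problem and omit the primes. Since $\tau=0$, the residuals (3.1) are formed with right-hand side zero. Lemma 4.2 gives $g=0$ and $\eta=0$. Hence $h$, $r$, and $d$ vanish, $x,s\ge0$, and $x^Ts=0$.

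Thus $[x;v]$ is a zero of the nonnegative form $\Phi$. Differentiating (3.7) with respect to $p$ gives $D^T\pi=-p$. The equation $d=0$ gives $(A-B)^T\pi=u$ and $C^T\pi=0$. With $a=-2\pi$ we obtain
$$A^Ta=p-u=s,\qquad B^Ta=p+u=x,\qquad C^Ta=0 .$$

Let $e_\eta$ be the unit vector of the variable $\eta$. Evaluating (4.3) at $e_\eta$ gives $Me_\eta+q=[l;-\theta e^Tl;\beta]$. The first block of $l$ is zero, $\eta=0$, and $Dp+Fw=0$. Therefore
$$z^T(Me_\eta+q)=l^T[x;v]=-2b^T\pi=b^Ta .$$
From $z^TMz=0$ we get $M^Tz=-Mz\le0$. Hence $b^Ta\le q^Tz=-1-\kappa\le-1$.

This proves (6.2) for the split problem. To pass to the original one, take any $\chi$ and define $c,t$ by the first two groups of equations in (5.1). Then $G'[\chi;c;t]=[0;0;G\chi]$, while the right-hand side of (5.1) is $[0;0;b]$. Multiplying both vectors by $-2\pi^T$ shows that the last block of $-2\pi$ satisfies (6.2) for the original data. □

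## 7. Two limitations

Our construction enlarges the problem and uses a parameter that depends on the data. We show that, in the senses made precise below, neither feature can be removed. Consider first the HLCP with equations
$$s_1-x_1=0,\qquad s_i-x_i=s_{i-1}+x_{i-1}\quad(2\le i\le n). \tag{7.1}$$
It has $4n-2$ nonzeros. In the coordinates (2.1) it reads $u_1=0$ and $u_i=-p_{i-1}$. Thus $x^Ts=p_n^2$, and the problem is monotone. Its classical standard form is Murty's triangular matrix [12]. The next proof is a rigidity estimate of the kind known for triangular matrices [15].

**Theorem 7.1.** *Interchange any set of pairs $(x_i,s_i)$ in (7.1). If a lift of the resulting problem has $k$ auxiliary variables and its matrix has $S$ nonzeros, then*
$$(2k+1)(2S+n)\ge n^2 .$$
*In particular, $S=O(n)$ forces $k=\Omega(n)$.*

*Proof.* An interchange changes the sign of $u_i$. The equations therefore become $u_1=0$ and $u_i=-\epsilon_ip_{i-1}$, with $\epsilon_i=\pm1$. Solving $x=p+u$ for $p$ and using $s=2p-x$, we get $s=Tx$. Here $T$ is lower triangular, with all entries below the diagonal equal to $\pm2$.

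Let $[L_{11}\ L_{12}]$ be the first $n$ rows of the lift matrix. Subtracting the lift equations for $(0,0)$ from those for $(x,Tx)$ shows that $(T-L_{11})x$ lies in the range of $L_{12}$. Hence $\operatorname{rank}(T-L_{11})\le k$.

The graph of $L_{11}$ has at most $S$ edges. By Turán's theorem it has an independent set $j_1<\dots<j_J$ with $J\ge n^2/(2S+n)$. Take the rows $j_2,j_4,\dots$ and the columns $j_1,j_3,\dots$ of $T-L_{11}$, $\lfloor J/2\rfloor$ of each. This submatrix agrees with that of $T$, so it is triangular with diagonal entries $\pm2$. Thus $J\le2k+1$. □

For the second limitation, regard $X=\mathbb R^n$, $Y=\mathbb R^m$, and $Z=\mathbb R^{n+m}$ as three distinct spaces, with $A,B:X\to Z$ and $C:Y\to Z$.

**Definition 7.2.** *A* block-polynomial formula *is a matrix $L(A,B,C)$ acting on a direct sum of copies of $X$, $Y$, and $Z$, the first summand being $X$. Each block is a fixed linear combination of compositions of $A,B,C$ and their transposes that map between the corresponding spaces. Identities count as empty compositions. The number of blocks, the degrees, and the coefficients may depend on $n$ and $m$.*

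For fixed $\rho$, (3.3) is such a formula, once $w$ is separated into $u$ and $y$.

**Theorem 7.3.** *A block-polynomial formula that gives the matrix of a monotone lift for all data satisfying Assumption 2.1 exists if and only if $m=0$. For $m\ge1$ there is none even if $b=0$ and all entries of $A,B,C$ lie in $[-1,1]$.*

*Proof.* For $m=0$, use (3.3) with $\rho=1$. Let $m\ge1$, and suppose that a formula exists for the restricted data. Set
$$A_\mu=\begin{bmatrix}\mu e_1e_1^T\\0\end{bmatrix},\qquad B_0=\begin{bmatrix}-I\\0\end{bmatrix},\qquad C_c=\begin{bmatrix}0\\cI\end{bmatrix},$$
where $e_1$ is the first unit vector, and split $Z=Z_1\oplus Z_2$ accordingly. The maps $A_\mu$, $B_0$, and their transposes connect only $X$ and $Z_1$. The map $C_c$ and its transpose connect only $Y$ and $Z_2$. After a permutation of the auxiliary indices,
$$L(A_\mu,B_0,C_c)=L_1(\mu)\oplus L_2(c).$$
Here $L_1$ acts on the copies of $X$ and $Z_1$, is polynomial in $\mu$, and does not depend on $c$.

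For $|\mu|\le1$ and $0<\varepsilon\le1$, consider the equations
$$\mu x_1-s_1+\varepsilon y_1=0,\quad -s_i=0\ \ (2\le i\le n),\quad \varepsilon x_1=0,\quad \varepsilon y_j=0\ \ (2\le j\le m).$$
They force $x^Ts=0$, and the columns of $y$ are independent. So Assumption 2.1 holds, and the formula gives a positive semidefinite matrix. As $\varepsilon\to0$ the data tend to $(A_\mu,B_0,C_0)$. Hence $L_1(\mu)$ is positive semidefinite for all $\mu\in[-1,1]$.

For $\mu\in[0,1]$, the data $(A_\mu,B_0,C_1)$ also satisfy Assumption 2.1. Subtracting the lift equations for $(x,s)=(0,0)$ from those for $(e_1,\mu e_1)$, we see that
$$L_1(\mu)[e_1;v]=[\mu e_1;0] \tag{7.2}$$
has a solution $v$. The ranks of the coefficient matrix and of the augmented matrix of this system are constant outside a finite set of values of $\mu$. Since they agree on $[0,1]$, system (7.2) is also solvable for some $\mu\in[-1,0)$. For that value, $[e_1;v]^TL_1(\mu)[e_1;v]=\mu<0$, a contradiction. □

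By (3.5), a single formula does work on every bounded set of data satisfying Assumption 2.1 on which $\|C^+\|$ is bounded. The obstruction therefore comes from nearly dependent columns of the free variables.

## 8. Concluding remarks

Under Assumption 2.1, the mixed horizontal form saves at most a constant factor over the monotone standard form, both in the number of nonzeros and in treewidth. The density of the classical reduction results from keeping the order equal to $n$. Detecting infeasibility while preserving sparsity requires neither a nonlinear equation nor a projection.

These results are structural, and we make no claim about practical speed. The entries of $M$ grow as a fixed power of $\rho$. With the a priori bound for integer data, the total bit length is polynomial in that of the input but need not be linear. Unlike the embedding of [21], model (6.1) does not come with a strictly feasible starting point.

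Two questions remain open. The first is whether an $O(N)$ construction outside the scope of Theorem 7.3 can dispense with the bound $\lambda$ for real data. The second is whether sparse sufficient MLCPs have sparse sufficient standard forms. Identity (3.8) controls only the sum of the complementarity products, so it does not settle that case.
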